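\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\ws}{w_\star}
\newcommand{\wv}{w_{\mathrm{svm}}}
\newcommand{\wm}{w_{\mathrm{md}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Gradient-Trained Linear Discriminant Analysis Maximizes the Product of the Minimum and Mean Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear discriminant analysis with gradient optimization (LDA-GO) fixes the class means at their sample values and trains a factored precision matrix by gradient descent. In high dimensions its cross-entropy loss has no minimizer, so the classifier is chosen by the optimizer. We determine this choice for two classes. On every separable sample, at every rank and from every initialization, gradient descent with a small constant step has one of two outcomes. Either the embedded class means merge, or the normalized precision matrix converges to the rank-one matrix whose direction maximizes the \emph{product} of the minimum margin and the mean margin. We give a convergence rate, and the exact radius of initialization below which merging has probability zero. The limit is in general different from the hard-margin support vector machine (SVM) selected by logistic regression, but it keeps at least half of the SVM margin. On balanced spherical Gaussian mixtures its test error is stochastically no larger than that of the SVM, in every dimension and at every sample size. We compute this error in the proportional limit. For strong signals, the logarithm of its ratio to the Bayes error is asymptotically half that of the SVM.
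\end{abstract}

\section{Introduction}

Linear discriminant analysis \citep{fisher} classifies a point by comparing its Mahalanobis distances to the class means. The precision matrix defining these distances is hard to estimate when the dimension $p$ is comparable to the sample size $n$. \citet{shen} proposed LDA-GO, whose cross-entropy path writes the precision matrix as $LL^\top$ with $L\in\R^{p\times d}$, keeps the sample means fixed, and runs gradient descent on $L$. They motivate this path by the tendency of gradient descent toward low rank.

When $p\ge n-1$, data in general position can be separated, and the loss can be sent to zero along many directions. Low rank does not distinguish between them: with two classes, every separating hyperplane through the midpoint of the means comes from a precision matrix of rank one. The loss is then a logistic regression loss in other coordinates. This leaves a basic question. \emph{Which hyperplane does LDA-GO select, and is it any different from the one selected by logistic regression?}

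We show that it is different. Logistic regression maximizes the minimum margin, and the mean difference rule maximizes the mean margin. LDA-GO maximizes their product, whatever the rank $d$, unless training collapses the two embedded means onto each other. Collapse does occur from open sets of initializations, and we find the smallest norm at which such sets appear. We also show that the extra factor in the objective improves on the SVM for spherical Gaussian classes, by an unbounded ratio as the signal grows.

Section~2 gives the setting and earlier work, Section~3 defines the limiting classifier, and Section~4 states the theorems. Section~5 applies them to a simulation of \citet{shen}. The proofs are in the appendix.

\section{Background}

\subsection{Two-Class LDA-GO}

Let $(x_i,y_i)\in\R^p\times\{\pm1\}$, $i\le n$, have class sizes $n_\pm\ge1$ and class means $\hat\mu_\pm$. Put
\[
\Delta=\hat\mu_+-\hat\mu_-,\quad m=\tfrac12(\hat\mu_++\hat\mu_-),\quad b=\log(n_+/n_-),\quad z_i=y_i(x_i-m).
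\]
In each class the $z_i$ have average $u=\Delta/2$. With precision matrix $Q$, the two LDA discriminants differ by $(x-m)^\top Q\Delta+b$. Writing $\ell(s)=\log(1+e^{-s})$, the cross-entropy is
\[
\Ls(L)=f(LL^\top\Delta),\qquad f(w)=\frac1n\sum_{i=1}^n\ell(z_i^\top w+y_ib).
\]
For $1\le d\le p$ we study the iteration
\begin{equation}\label{eq:gd}
L_{t+1}=L_t-\eta\nabla\Ls(L_t),\qquad Q_t=L_tL_t^\top,\qquad w_t=Q_t\Delta .
\end{equation}
Norms are Euclidean or Frobenius. Let $\gamma(w)=\min_iz_i^\top w$. The sample is \emph{separable} if $\gamma(w)>0$ for some $w$. Affinely independent samples are separable, since an affine function equal to $y_i$ at each $x_i$ vanishes at $m$.

LDA-GO also has a likelihood path, whose minimizer is easy to identify. It minimizes $\tr(C\Omega)-\log\det\Omega$ over $\Omega=LL^\top+\sigma^2I$, and its shrunk covariance satisfies $C\succeq\sigma^{-2}I$ by the choice of $\sigma^2$. This strictly convex function has a positive semidefinite gradient at $\sigma^2I$, so the minimizer is $L=0$. We therefore consider only the cross-entropy path.

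\subsection{Related Work}

\textbf{Metric learning with class means.} Closely related losses appear in nearest class mean metric learning \citep{mensink} and prototypical networks \citep{snell}. \citet{li} finds a conservation law for a scale-invariant LDA objective on diagonal networks. \citet{tezekbayev} observe merging class means in likelihood-trained deep LDA. These works do not identify the limit of \eqref{eq:gd}.

\textbf{Implicit bias.} On separable data, logistic regression converges in direction to the hard-margin SVM \citep{soudry}, as do fully connected linear networks \citep{ji}. The closest general result is that of \citet{lyu}. For homogeneous models whose average loss falls below $(\log2)/n$, they show that limit directions are Karush--Kuhn--Tucker points of a margin problem. Such points need not be even locally optimal \citep{vardi}. For the factorization $LL^\top$, \citet{gun17} obtain a minimum trace solution for commuting measurements, squared loss and vanishing initialization. \citet{gun18} obtain first-order stationarity for the exponential loss. Our measurement matrices $z_i\Delta^\top+\Delta z_i^\top$ do not commute in general. We obtain the global optimum with a rate, and we do not assume that training has already fitted the sample. The smoothed margin in our proof is that of \citet{lyu}, and the comparison of its growth with that of the norm follows \citet{telgarsky} and \citet{gun18}.

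\textbf{Between the SVM and the mean difference.} The soft-margin SVM connects these two rules as its penalty varies \citep{carmichael}, and \citet{zhang} reward the mean margin explicitly. In our setting a compromise arises with no tuning parameter. Limiting SVM errors on Gaussian mixtures are known \citep{deng,mignacco,kammoun}. We use the same Gaussian comparison method and include the SVM as a benchmark.

\section{The Product-Margin Classifier}

For a unit vector $w$, the minimum margin is $\gamma(w)$ and the mean margin is $u^\top w\ge\gamma(w)$. On a separable sample, define
\[
\wv=\operatorname*{arg\,max}_{\|w\|=1}\gamma(w),\qquad
\wm=\frac{u}{\|u\|},\qquad
\ws=\operatorname*{arg\,max}_{\|w\|=1,\ \gamma(w)\ge0}\gamma(w)\cdot u^\top w .
\]
All three hyperplanes pass through $m$. For balanced classes, $\wv$ is the limit direction of logistic regression on centered features without an intercept. The vector $\ws$ is the bargaining solution of \citet{nash} for the two margins. Set
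\[
\Gamma=\gamma(\ws)\,\Delta^\top\ws>0,
\]
and let $\theta(w)$ be the angle between $w$ and $u$.

The link with gradient descent comes from the form of the gradient. With $w=LL^\top\Delta$ and $h=-\nabla f(w)$,
\[
-\nabla\Ls(L)=ZL,\qquad Z=h\Delta^\top+\Delta h^\top .
\]
Since $2Z=(h+\Delta)(h+\Delta)^\top-(h-\Delta)(h-\Delta)^\top$, the matrix $Z$ has at most one positive eigenvalue. If it has one, say $\lambda$, then
\begin{equation}\label{eq:key}
Z^2\succeq\lambda Z .
\end{equation}
We will see that, because of \eqref{eq:key}, each unit of growth in $\tr Q_t$ gains at least $\Gamma$ units of margin, up to a bounded total error. No precision matrix can do better.

\section{Theoretical Analysis}

Theorems~\ref{thm:geom}--\ref{thm:radius} concern an arbitrary separable sample, which may have been standardized beforehand.

\begin{theorem}[Geometry of the Product Margin]\label{thm:geom}
The maximizer $\ws$ is unique, and the following hold.
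\begin{enumerate}
\item[(a)] $\gamma(Q\Delta)\le\Gamma\,\ws^\top Q\ws$ for all $Q\succeq0$. Hence $\ws\ws^\top$ uniquely maximizes $\gamma(Q\Delta)$ among positive semidefinite matrices of trace one.
\item[(b)] For every unit $w$ with $\gamma(w)\ge0$, we have $\gamma(\ws)\ge\frac12\gamma(w)$ and $u^\top\ws\ge\frac12u^\top w$.
\item[(c)] $\frac12\theta(\wv)\le\theta(\ws)\le\theta(\wv)$. The second inequality is strict unless $\ws=\wv$.
\end{enumerate}
\end{theorem}

Thus $\ws$ is within a factor of two of the best separator for both margins at once. To state the main result, put
\[
B=\|\Delta\|\max_i\|z_i\|,\qquad
R=\|L_0\|^2+\frac2\Gamma\Big(1+\big|\log(e^{n\Ls(L_0)}-1)\big|\Big),\qquad
\eta_0=\frac1{4B(1+13BR)} .
\]

\begin{theorem}[Convergence or Collapse]\label{thm:main}
For every $d$, every $L_0$ and every $0<\eta\le\eta_0$, the loss is nonincreasing along \eqref{eq:gd}, and exactly one of the following occurs.
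\begin{enumerate}
\item[(a)] \emph{Convergence:} $\Ls(L_t)\to0$, and
\[
Q_t=\frac{\log t}{\Gamma}\,\ws\ws^\top+O\big(\sqrt{\log t}\big),\qquad
\frac{w_t}{\|w_t\|}=\ws+O\Big(\frac1{\sqrt{\log t}}\Big).
\]
\item[(b)] \emph{Collapse:} $L_t$ is bounded, $L_t^\top\Delta\to0$, $w_t\to0$, and $\Ls(L_t)\to\Ls(0)$.
\end{enumerate}
In particular, (a) holds if and only if $\Ls(L_t)<\Ls(0)$ for some $t$.
\end{theorem}

The implied constants depend on the data, $L_0$ and $\eta$. The value $\Ls(0)$ is the loss of always predicting the class proportions, which is $\log2$ for balanced classes. Improving on this trivial prediction once therefore determines the limit.

The next theorem describes when that fails. Let $S=\frac1n\sum_i(z_i-u)(z_i-u)^\top$ be the within-class covariance, and let $P$ be the orthogonal projection onto $\Delta^\perp$. With $\lambda_1\ge\dots\ge\lambda_p$ the eigenvalues of $PSP$ and $1/0=\infty$, set
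\[
\rho_c=2\sum_{j=1}^d\frac1{\lambda_j}.
\]

\begin{theorem}[Exact Collapse Radius]\label{thm:radius}
\leavevmode
\begin{enumerate}
\item[(a)] If $0<\rho<\rho_c$, then for every sufficiently small $\eta$, Lebesgue almost every $L_0$ with $\|L_0\|^2\le\rho$ leads to convergence.
\item[(b)] Every $\bar L$ with $\bar L^\top\Delta=0$ and $\bar L^\top S\bar L\succ2I_d$ is a non-global local minimum. It has a neighborhood from which \eqref{eq:gd} collapses for all small $\eta$. If $\rho>\rho_c$, there is such a point with $\|\bar L\|^2<\rho$.
\item[(c)] If $n_+=n_-$, $w_0\ne0$ and $w_0^\top Sw_0\le(2\log2)\,\Delta^\top w_0$, then convergence holds for all $0<\eta\le\eta_0$.
\end{enumerate}
\end{theorem}

The inequality in (c) can always be met by shrinking $L_0$. For $L_0=I_{p\times d}$, it asks that the within-class variance in the direction of $w_0$ be at most $2\log2\approx1.39$.

The local minima in (b) require only $\Delta\ne0$, and not separability. If the loss has a minimizer $Q$, it also has the rank-one minimizer $Q\Delta\Delta^\top Q/\Delta^\top Q\Delta$. So taking $d$ at least the rank of a minimizer does not exclude spurious local minima of the cross-entropy, contrary to Theorem~2 of \citet{shen}.

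We now turn to test error, in the model
\begin{equation}\label{eq:model}
x_i=m_0+y_i\mu+\xi_i,\qquad \xi_i\overset{\text{iid}}{\sim}\mathcal N(0,I_p),\qquad n_+=n_-\ge2,\quad p\ge2,\quad\mu\ne0 .
\end{equation}
Let $\Err(w)$ be the error of $\operatorname{sign}(w^\top(x-m))$ on a new observation with a uniform label, given the sample. Let $\mathcal S$ be the event of separability. It has probability one when $p\ge n-1$.

\begin{theorem}[Finite-Sample Ordering]\label{thm:order}
Under \eqref{eq:model}, for every $\delta\in(0,1)$,
\[
\Pr(\Err(\wm)>\delta\mid\mathcal S)\le\Pr(\Err(\ws)>\delta\mid\mathcal S)\le\Pr(\Err(\wv)>\delta\mid\mathcal S).
\]
The three expected errors given $\mathcal S$ are strictly increasing in the same order.
\end{theorem}

The optimality of the mean difference in this model is classical \citep[see][]{dasgupta}. The second inequality compares two rules that both fit the sample exactly, and our last theorem measures the gap between them.

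For $W\sim\mathcal N(0,1)$, the standard deviation of $\max(W,\tau)$ decreases from $1$ to $0$ as $\tau$ ranges over $\R$. Define $\kappa$ on $(0,\infty)$ by
\[
\kappa\big(\operatorname{sd}[\max(W,\tau)]\big)=\mathbb E\max(W,\tau),\qquad \kappa(x)=0\ \text{ for }x\ge1 .
\]

\begin{theorem}[Limiting Error]\label{thm:limit}
Under \eqref{eq:model}, let $n\to\infty$, $p/n\to\alpha\in(0,\infty)$ and $\|\mu\|\to\beta\in(0,\infty)$. Put
\[
U=\sqrt{\beta^2+\alpha},\qquad M(\theta)=U\cos\theta-\kappa(\sqrt\alpha\sin\theta),\qquad0<\theta<\pi/2 .
\]
Assume $\sup M>0$, which holds if $\alpha>1$ or if $\beta$ is large. For $j=0,1$, the function $M(\theta)\cos^j\theta$ has a unique maximizer $\theta_j$, and $0<\theta_1<\theta_0$. Moreover $\Pr(\mathcal S)\to1$ and, in probability,
\[
\Err(\wv)\to\mathcal E_0,\qquad\Err(\ws)\to\mathcal E_1,\qquad\mathcal E_j=\Phi\Big(-\frac{\beta^2}{U}\cos\theta_j\Big).
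\]
The limits are unchanged if the features are first divided by their within-class standard deviations. For fixed $\alpha$ and $\beta\to\infty$,
\[
\log\frac{\mathcal E_0}{\Phi(-\beta)}\sim\frac{\beta}{\sqrt{2\log\beta}},\qquad
\log\frac{\mathcal E_1}{\Phi(-\beta)}\sim\frac12\cdot\frac{\beta}{\sqrt{2\log\beta}} .
\]
\end{theorem}

Here $\Phi$ is the standard normal distribution function and $\Phi(-\beta)$ is the Bayes error. On a logarithmic scale, LDA-GO removes half of the gap between the SVM and the Bayes rule. In particular, $\mathcal E_0/\mathcal E_1\to\infty$.

\section{Comparison with Reported Simulations}

The sparse-signal simulations of \citet{shen} have $n=200$, $p=500$, identity covariance and Bayes error $6.7\%$. These values correspond to $\alpha=2.5$ and $\beta=1.5$, for which $\cos\theta_1\approx0.90$ and $\cos\theta_0\approx0.85$. The limiting errors are roughly $15\%$ for the mean difference, $17.5\%$ for converged LDA-GO, and $19\%$ for the SVM. They do not depend on the sparsity of $\mu$.

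The errors near $9\%$ reported there for at most ten active features are therefore not explained by the limiting bias of gradient descent. Those runs take at most 500 steps from a point near $I_{p\times20}$, which favors the first 20 coordinates. We suspect that this accounts for the gain, but we have not tested it. Permuting the features would be a direct test.

\section{Conclusion}

Tying the weight vector to the sample means through a precision matrix changes what gradient descent maximizes. For two separable classes, the limit maximizes the product of the minimum and mean margins at every rank. The only alternative is collapse, which has probability zero below an explicit radius and positive probability above it.

Three questions remain. First, with $K$ classes the matrix $Z$ can have $K-1$ positive eigenvalues, so \eqref{eq:key} fails and another argument is needed. Second, our step size depends on the data, and we do not treat large steps or early stopping. Third, Theorems~\ref{thm:order} and~\ref{thm:limit} use spherical noise. It would be useful to know for which other covariances the ordering persists.

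\newpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:geom}}
\begin{proof}
\emph{Optimality condition.} A maximizer $\ws$ exists by compactness, and $\gamma_\star=\gamma(\ws)>0$. The function $J(w)=\log\gamma(w)+\log(u^\top w)-\|w\|^2$ is strictly concave on the open convex cone $\{\gamma>0\}$. On each ray it is largest at the unit vector. Its maximizers are therefore those of the product, and $\ws$ is unique. Since $0$ is a supergradient of $J$ at $\ws$, there is $h_\star\in\operatorname{conv}\{z_i:z_i^\top\ws=\gamma_\star\}$ with
\begin{equation}\label{eq:opt}
\frac{h_\star}{\gamma_\star}+\frac{u}{u^\top\ws}=2\ws .
\end{equation}
Both summands have inner product $1$ with $\ws$. They thus equal $\ws-v$ and $\ws+v$, where $v\perp\ws$ and $\|v\|=\tan\theta(\ws)$.

\emph{Parts (a) and (b).} For $Q\succeq0$,
\[
\gamma(Q\Delta)\le h_\star^\top Q\Delta=\Gamma(\ws^\top Q\ws-v^\top Qv)\le\Gamma\,\ws^\top Q\ws,
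\]
with equality at $Q=\ws\ws^\top$. This proves (a). Pairing \eqref{eq:opt} with a unit vector $w$ gives
\[
\frac{\gamma(w)}{\gamma_\star}+\frac{u^\top w}{u^\top\ws}\le2w^\top\ws\le2 .
\]
If $\gamma(w)\ge0$, both terms are nonnegative. This proves (b), and also shows $w^\top\ws\ge0$.

\emph{Part (c).} We have $\gamma(\wv)\ge\gamma_\star$ and $\gamma(\wv)u^\top\wv\le\gamma_\star u^\top\ws$. Hence $u^\top\wv\le u^\top\ws$, and equality forces $\wv=\ws$ by uniqueness. By minimax duality, $\gamma(\wv)\wv$ is the point of least norm in $\operatorname{conv}\{z_i\}$. Therefore
\[
\gamma_\star\le\gamma(\wv)\,\wv^\top\ws\le\|h_\star\|\,\wv^\top\ws=\frac{\gamma_\star\,\wv^\top\ws}{\cos\theta(\ws)} .
\]
The angle between $\wv$ and $\ws$ is thus at most $\theta(\ws)$, which gives $\theta(\wv)\le2\theta(\ws)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We compare the growth of a smoothed margin with that of $\tr Q$. At a point $L$, write
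\begin{gather*}
a=L^\top\Delta,\quad w=La,\quad\rho=\|L\|^2,\quad s_i=z_i^\top w+y_ib,\quad q_i=-\ell'(s_i)=\frac1{1+e^{s_i}},\\
G=\frac1n\sum_iq_i,\quad N=ZL,\quad\psi=-\log(e^{n\Ls}-1),\quad D=\frac{\eta\|N\|^2}{G},\quad\epsilon=\eta BG(1+13B\rho).
\end{gather*}
A superscript $+$ denotes the value after one step. The letters $c,C$ denote positive constants independent of $t$.

\emph{Basic estimates.} Since $\ell(s_i)\le n\Ls=\ell(\psi)$, we have $s_i\ge\psi$. Also $\sum_iq_i=\sum_i(1-e^{-\ell(s_i)})\ge1-e^{-n\Ls}$. Thus
\begin{equation}\label{eq:G}
\frac{1}{n(1+e^\psi)}=\frac{1-e^{-n\Ls}}n\le G\le\min(1,e^{-\psi}).
\end{equation}
From $h=\frac1n\sum_iq_iz_i$ we get $\|N\|\le2BG\sqrt\rho$ and $h^\top\ws\ge\gamma_\star G$. Hence $\ws^\top Z\ws\ge2\Gamma G$, and $Z$ has a positive eigenvalue $\lambda\ge2\Gamma G$. By \eqref{eq:key},
\begin{equation}\label{eq:N}
2h^\top w=\langle N,L\rangle=\tr(ZQ)\le\frac{\tr(Z^2Q)}{\lambda}\le\frac{\|N\|^2}{2\Gamma G}.
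\end{equation}

\emph{One step.} Suppose $\epsilon\le1/4$. The score $s_i$ changes by
\[
\delta_i=\eta z_i^\top(NL^\top+LN^\top)\Delta+\eta^2z_i^\top NN^\top\Delta,
\qquad|\delta_i|\le3\eta B\sqrt\rho\,\|N\|\le6\eta B^2G\rho\le1 .
\]
On $[s_i-1,s_i+1]$ we have $\ell''\le|\ell'|\le eq_i$. Also $\frac1n\sum_iq_i\delta_i\ge\eta\|N\|^2-\eta^2BG\|N\|^2$. Taylor's theorem and $9e/2<13$ give
\begin{equation}\label{eq:descent}
\Ls^+\le\Ls-(1-\epsilon)\eta\|N\|^2 .
\end{equation}
As a function of $\Ls$, the quantity $\psi$ is convex, with derivative $-n/(1-e^{-n\Ls})\le-1/G$ at the current point. Further, $\rho^+-\rho=2\eta\langle N,L\rangle+\eta^2\|N\|^2$ and $\Gamma\le B$. So \eqref{eq:descent} and \eqref{eq:N} give
\begin{equation}\label{eq:step}
\psi^+-\psi\ge(1-\epsilon)D,\qquad\Gamma(\rho^+-\rho)\le(1+\epsilon)D,\qquad D\le4\eta B^2G\rho\le1 .
\end{equation}

\emph{The condition $\epsilon\le1/4$ persists.} Suppose it holds at all times before $t$. Summing \eqref{eq:step},
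\begin{equation}\label{eq:crude}
\Gamma(\rho_t-\rho_0)\le2(\psi_t-\psi_0).
\end{equation}
By \eqref{eq:G}, $G_t\le1$ and $G_t\psi_t\le1$. Hence $G_t\rho_t\le\rho_0+2(1+|\psi_0|)/\Gamma=R$, and $\epsilon_t\le\eta B(1+13BR)\le1/4$. By induction, \eqref{eq:descent}--\eqref{eq:crude} hold at all times. In particular, $\psi_t$ is nondecreasing.

\emph{Bounded $\psi_t$.} In this case $\rho_t$ is bounded by \eqref{eq:crude}, and $G_t$ is bounded away from zero by \eqref{eq:G}. Also $\sum_tD_t<\infty$, so $N_t\to0$. Now
\[
Na=Zw=\|a\|^2h+\tfrac12\langle N,L\rangle\Delta ,
\]
and $\|a\|\le\sqrt\rho\,\|\Delta\|$. It follows that
\[
\gamma_\star G\|a\|^2\le\|a\|^2\|h\|\le\tfrac32\sqrt\rho\,\|\Delta\|\,\|N\| .
\]
Thus $a_t\to0$ and $w_t\to0$, which is collapse.

\emph{Unbounded $\psi_t$: direction.} Now $\psi_t\to\infty$, so $\Ls(L_t)\to0$. Let $T_t=\sum_{k<t}D_k$, so that $\psi_t\ge\psi_0+\frac34T_t$. By \eqref{eq:G} and \eqref{eq:crude}, $\epsilon_t\le Ce^{-\psi_t/2}\le Ce^{-3T_t/8}$. Since $D_t\le1$,
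\[
\sum_t\epsilon_tD_t\le C\int_0^\infty e^{-3T/8}\,dT<\infty .
\]
By \eqref{eq:step}, $\Gamma\rho_t-\psi_t$ increases by at most $2\epsilon_tD_t$ at step $t$. Together with Theorem~\ref{thm:geom}(a), this gives
\begin{equation}\label{eq:sandwich}
\Gamma\rho_t-C\le\psi_t\le\gamma(Q_t\Delta)+|b|\le\Gamma\|L_t^\top\ws\|^2+|b|\le\Gamma\rho_t+|b| .
\end{equation}
Therefore $(I-\ws\ws^\top)L_t$ is bounded, and $Q_t=\rho_t\ws\ws^\top+O(\sqrt{\rho_t})$.

\emph{Unbounded $\psi_t$: scale.} Once $\psi\ge|b|+1$, we have $h^\top w\ge G$. Then \eqref{eq:N} and \eqref{eq:G} give $D\ge4\eta\Gamma G\ge ce^{-\psi}$. So $e^{\psi_{t+1}}-e^{\psi_t}\ge c$ for large $t$, and $\Gamma\rho_t\ge\log t-C$ by \eqref{eq:sandwich}.

Conversely, \eqref{eq:G}, \eqref{eq:step} and \eqref{eq:sandwich} give $\rho^+-\rho\le C\rho e^{-\Gamma\rho}$. The right side is bounded, so $\rho_t=O(t)$ and $e^{\Gamma\rho_{t+1}}-e^{\Gamma\rho_t}\le C\rho_t$. Summing gives $\rho_t=O(\log t)$, and summing again gives $e^{\Gamma\rho_t}=O(t\log t)$. Hence $\Gamma\rho_t=\log t+O(\log\log t)$, which proves the expansion of $Q_t$. The expansion of $w_t/\|w_t\|$ follows because $\Delta^\top\ws>0$. The last assertion of the theorem follows from the monotonicity of the loss.
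\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}
\begin{proof}
We keep the preceding notation. Note that $\eta_0$ is bounded away from zero on bounded sets of initializations.

\emph{Expansion near $a=0$.} Put $\omega=n_+n_-/n^2$. Direct calculation gives $\nabla f(0)=-\omega\Delta$ and $\nabla^2f(0)=\omega(S+uu^\top)$. We have $u^\top w=\|a\|^2/2$ and $N=ha^\top+\Delta h^\top L$. So, uniformly on bounded sets of $L$,
\begin{align}
\Ls(L)-\Ls(0)&=\tfrac\omega2\,a^\top(L^\top SL-2I)a+O(\|a\|^3),\label{eq:taylor}\\
a^+&=a-\eta\omega\|\Delta\|^2(L^\top SL-2I)a+O(\eta\|a\|^2),\qquad N=O(\|a\|).\label{eq:aplus}
\end{align}

\emph{The value $\rho_c$.} We claim that
\begin{equation}\label{eq:rhoc}
\inf\{\|L\|^2:L^\top\Delta=0,\ L^\top SL\succeq2I\}=\rho_c .
\end{equation}
A feasible $L$ equals $VT$, where $V$ has $d$ orthonormal columns in $\Delta^\perp$ and $T$ is invertible. The constraint says that $V^\top SV$ is positive definite and $TT^\top\succeq2(V^\top SV)^{-1}$. Taking traces and using Cauchy interlacing gives $\|L\|^2\ge\rho_c$. If $\rho_c<\infty$, equality holds when column $j$ of $L$ is the $j$th unit eigenvector of $PSP$ multiplied by $\sqrt{2/\lambda_j}$.

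\emph{Part (b).} By \eqref{eq:taylor}, $\bar L$ is a local minimum with value $\Ls(0)$. The same expansion gives smaller values near the origin, so it is not global. By \eqref{eq:aplus}, on a small ball around $\bar L$ and for all small $\eta$,
\[
\|a^+\|\le(1-c\eta)\|a\|,\qquad\|L^+-L\|\le C\eta\|a\|,
\]
with $c,C$ independent of $\eta$. Up to its first exit from the ball, a trajectory has length at most $(C/c)\|a_0\|$. If it starts close enough to $\bar L$, it therefore never exits, and $a_t\to0$. For the last claim, multiply the minimizer in \eqref{eq:rhoc} by a number slightly larger than one.

\emph{Part (a).} Fix $\rho'$ strictly between the given $\rho$ and $\rho_c$. On a collapsing trajectory $f(w_t)\ge f(0)$, so convexity gives $h_t^\top w_t\le f(0)-f(w_t)\le0$. By \eqref{eq:descent},
\[
\rho_{t+1}-\rho_t\le\eta^2\|N_t\|^2\le\tfrac43\eta\big(\Ls(L_t)-\Ls(L_{t+1})\big).
\]
For small $\eta$, every collapsing trajectory starting in the given ball thus stays in $\{\|L\|^2\le\rho'\}$. A bounded gradient descent sequence for a real analytic function converges if each step decreases the function by at least a fixed positive multiple of the squared gradient norm \citep{absil}. So $L_t\to\bar L$, where $\bar L^\top\Delta=0$ and $\|\bar L\|^2<\rho_c$. By \eqref{eq:rhoc}, some unit $v$ has $v^\top\bar L^\top S\bar Lv<2$. By \eqref{eq:taylor}, the Hessian of $\Ls$ at $\bar L$ is negative in the direction $\Delta v^\top$. The derivative of the update map at this fixed point therefore has an eigenvalue larger than one.

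We finish as in \citet{lee}. For small $\eta$, the update map has an invertible derivative on $\{\|L\|^2\le\rho'\}$. By the center-stable manifold theorem \citep[Theorem III.7]{shub}, each such $\bar L$ has a neighborhood in which the points whose forward orbits never leave lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all such $\bar L$. Every collapsing trajectory thus enters a fixed null set. The Jacobian determinant of the update map is analytic and not identically zero, so preimages of null sets are null. Taking the union over the time of entry proves (a).

\emph{Part (c).} The function $\log\ell$ is strictly concave, since its derivative $-(1-e^{-\ell})/\ell$ is strictly decreasing in $s$. With $k=\log2$, it follows that $\ell(s)(\ell(s)+s)=\ell(s)\ell(-s)\le k^2$. Equivalently,
\[
\ell(s)\le\sqrt{k^2+s^2/4}-s/2,
\]
with strict inequality for $s\ne0$. The initial scores have mean $\bar s=\Delta^\top w_0/2>0$ and variance $w_0^\top Sw_0\le4k\bar s$. By Jensen's inequality,
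\[
\Ls(L_0)<\sqrt{k^2+\bar s^2/4+k\bar s}-\bar s/2=k=\Ls(0),
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}
\begin{proof}
We use the classical device of averaging over rotations of $\mu$.

\emph{Decomposition.} Let $\Pi$ be the orthogonal projection of $\R^n$ that subtracts class means, and let $\Xi$ have rows $y_i\xi_i^\top$. The residuals $z_i-u$ are the rows of $\Pi\Xi$. This matrix, $u\sim\mathcal N(\mu,I/n)$ and $m\sim\mathcal N(m_0,I/n)$ are independent. For any unit vector $w$ computed from $(z_i)$,
\begin{equation}\label{eq:err}
\Err(w)=\tfrac12\Phi(\zeta-w^\top\mu)+\tfrac12\Phi(-\zeta-w^\top\mu),
\end{equation}
where $\zeta=w^\top(m-m_0)\sim\mathcal N(0,1/n)$ is independent of $(z_i)$. Given $(z_i)$, both the probability that $\Err(w)>\delta$ and the expected error have the form $k(w^\top\mu)$, for a fixed nonincreasing function $k$. For the expected error, $k$ is strictly decreasing.

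\emph{Reflection.} The three rules are rotation equivariant and $\mathcal S$ is rotation invariant. The quantities in the theorem are therefore unchanged if $\mu$ is drawn uniformly from the sphere of radius $\|\mu\|$. Given $(z_i)$, it then has density proportional to $e^{nu^\top\mu}$ on that sphere. Let $w,w'$ be unit vectors with $u^\top w>u^\top w'$, and let $T$ be the reflection exchanging them. Then
\[
\int\big[k(w^\top\mu)-k(w'^\top\mu)\big]e^{nu^\top\mu}\,d\mu
=\frac12\int\big[k(w^\top\mu)-k(w'^\top\mu)\big]\big[e^{nu^\top\mu}-e^{nu^\top T\mu}\big]\,d\mu\le0,
\]
because the second bracket has the sign of $(w-w')^\top\mu$. The inequality is strict if $k$ is strictly decreasing. By Theorem~\ref{thm:geom}(c), it applies to the pairs $(\wm,\ws)$ and $(\ws,\wv)$ whenever the two vectors differ. Integrating over $\mathcal S$ gives the weak inequalities.

\emph{Strictness.} Take $u=2e_1+e_2$, let two observations of one class have $z_1=e_1$ and $z_2=3e_1+2e_2$, and let all other $z_i$ equal $u$. Then $\wv=e_1$, and only $z_1$ attains its margin. If $\ws=e_1$, then \eqref{eq:opt} would give $u=2e_1$, which is false. Also $\ws\ne\wm$, since $\theta(\ws)\ge\theta(\wv)/2>0$. These unique maximizers depend continuously on the data, so the three directions differ on an open set of separable samples. That set has positive probability.
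\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
We find the best margin available at each angle from $u$, and then optimize over the angle. Limits of random quantities are in probability.

\emph{The function $\kappa$.} Put $\nu(\tau)=\mathbb E(W-\tau)_+$ and $x(\tau)=\operatorname{sd}[(W-\tau)_+]$. Differentiation gives $\frac{d}{d\tau}\mathbb E\max(W,\tau)=\Phi(\tau)$ and $\frac d{d\tau}x^2=-2\Phi(\tau)\nu(\tau)$. Hence
\begin{equation}\label{eq:kappa}
\kappa'(x(\tau))=-x(\tau)/\nu(\tau).
\end{equation}
Both $\kappa(x(\tau))$ and this derivative tend to zero as $\tau\to-\infty$. So $\kappa$ is continuously differentiable on $(0,\infty)$. Also $\kappa(0+)=\infty$.

\emph{Gaussian comparison.} Condition on $u$. Let $g_0=\Xi\wm$, and let $\Xi'$ be the restriction of $\Xi$ to $u^\perp\cong\R^{p-1}$. These are independent and standard Gaussian. With $\mathcal P$ the probability simplex in $\R^n$, define
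\[
H_n(r)=\max_{v\perp u,\ \|v\|\le r}\gamma(\wm+v)=\|u\|+\max_{\|v\|\le r}\ \min_{o\in\Pi\mathcal P}\ o^\top(g_0+\Xi'v).
\]
We use the convex Gaussian min-max theorem \citep{cgmt} in the following form. Let $X=\max_v\min_o\{o^\top\Xi'v+\chi(v,o)\}$ over compact convex sets, with $\chi$ continuous, concave in $v$ and convex in $o$. Define $X'$ by replacing $o^\top\Xi'v$ with $\|v\|g_1^\top o+\|o\|g_2^\top v$, where $g_1,g_2$ are independent standard Gaussian vectors. Then $\Pr(|X-c|>\delta)\le2\Pr(|X'-c|\ge\delta)$ for all $c\in\R$ and $\delta>0$.

We apply this given $g_0$. In $X'$ it is optimal to align $v$ with $g_2$, so $X'=\max_{0\le s\le r}A_n(s)$, where
\[
A_n(s)=\min_{q\in\mathcal P}\big\{(\Pi q)^\top(g_0+sg_1)+s\|g_2\|\,\|\Pi q\|\big\}.
\]
The function $A_n$ is concave.

\emph{Limit of $A_n$.} For a standard Gaussian $g\in\R^n$, let
\[
\kappa_n(x)=\max_{q\in\mathcal P}\{(\Pi q)^\top g-x\sqrt n\,\|\Pi q\|\}.
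\]
This function is nonincreasing. It is nonnegative because $\Pi q=0$ for uniform $q$. Fix $\tau$ and write $g=Y+\min(g,\tau)$, with $Y=(g-\tau)_+$ entrywise. Both class means of $\min(g,\tau)$ tend to $\tau-\kappa(x(\tau))$. So, uniformly in $q\in\mathcal P$,
\[
(\Pi q)^\top g\le\|\Pi q\|\,\|\Pi Y\|+\kappa(x(\tau))+o_P(1),
\]
and equality holds up to $o_P(1)$ for $q$ proportional to $Y$. Thus $\kappa_n(\|\Pi Y\|/\sqrt n)\to\kappa(x(\tau))$, while $\|\Pi Y\|/\sqrt n\to x(\tau)$. By monotonicity, nonnegativity and the continuity of $\kappa$, we get $\kappa_n\to\kappa$ locally uniformly on $(0,\infty)$. Taking $g=-(g_0+sg_1)/\sqrt{1+s^2}$ gives, for $s=\tan\theta>0$,
\[
U+A_n(s)\to H(s):=M(\theta)/\cos\theta .
\]
The limit $H$ is concave, and $H(0+)=-\infty$. Concavity makes the convergence locally uniform. It also shows that, with probability tending to one, the maximum of $A_n$ on $[0,r]$ is attained outside a fixed neighborhood of $0$. Therefore $H_n(r)\to\bar H(r):=\max_{0<s\le r}H(s)$. This convergence is locally uniform because $H_n$ is monotone. Since $\sup H>0$, we have $\Pr(\mathcal S)\to1$.

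\emph{The angles.} Let $w^{(0)}=\wv$, $w^{(1)}=\ws$ and $d_j(r)=(1+r^2)^{(j+1)/2}$. Every separating unit vector $w$ is a positive multiple of some $\wm+v$ with $v\perp u$, and then $\gamma(w)(\wm^\top w)^j=\gamma(\wm+v)/d_j(\|v\|)$. Hence $\tan\theta(w^{(j)})$ maximizes $H_n/d_j$.

The function $H/d_j$ attains a positive maximum $c_j$. The maximizer is unique, because $H-c_jd_j$ is strictly concave. Since $H/d_j=M(\theta)\cos^j\theta$, this maximizer is $\tan\theta_j$. As $d_j$ is increasing, it is also the unique maximizer of $\bar H/d_j$. The maximizers of $H_n/d_j$ stay away from $0$ because $H_n$ is monotone and $\bar H(0+)=-\infty$. They stay bounded because $H_n\le\|u\|$. It follows that $\theta(w^{(j)})\to\theta_j$.

The comparison in Theorem~\ref{thm:geom}(c) gives $\theta_1\le\theta_0$. The derivative of $M(\theta)\cos\theta$ at $\theta_0$ is $-M(\theta_0)\sin\theta_0<0$, so the inequality is strict.

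\emph{The errors.} Given $u$, the vector $Pw^{(j)}$ has a rotation invariant law in $u^\perp$. Thus $\mu^\top Pw^{(j)}=O_P(p^{-1/2})$. Also $\wm^\top\mu\to\beta^2/U$. Hence $\mu^\top w^{(j)}\to(\beta^2/U)\cos\theta_j$, and \eqref{eq:err} gives the limits $\mathcal E_j$.

\emph{Standardization.} Let $\Lambda$ be the diagonal matrix of within-class standard deviations, and let $\varrho$ be the ratio of its smallest diagonal entry to its largest. Chi-square tail bounds and a union bound give $\varrho\to1$. In the original coordinates, the standardized product-margin direction $\tilde w$ maximizes $\gamma(w)\Delta^\top w/\|\Lambda w\|^2$ over unit separators. Theorem~\ref{thm:geom}(a), with $Q=\tilde w\tilde w^\top$, gives
\[
\varrho^2\Gamma\le\gamma(\tilde w)\Delta^\top\tilde w\le\Gamma(\tilde w^\top\ws)^2 .
\]
Since $\tilde w^\top\ws\ge0$, we get $\tilde w^\top\ws\ge\varrho$. For the standardized SVM direction $\tilde w$, we have likewise $\varrho\gamma(\wv)\le\gamma(\tilde w)\le\gamma(\wv)\tilde w^\top\wv$. Both directions thus change by $o_P(1)$, and \eqref{eq:err} gives the same limits.

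\emph{Strong signals.} Let $\beta\to\infty$. Evaluating at small fixed angles shows that the maximum of $M(\theta)\cos^j\theta/U$ tends to $1$. Thus $\theta_j\to0$ and $\kappa(\sqrt\alpha\sin\theta_j)=o(U)$. Write $\sqrt\alpha\sin\theta_j=x(\tau_j)$, so that $\tau_j\to\infty$. By \eqref{eq:kappa}, the stationarity equation $M'=jM\tan\theta$ reads
\[
\frac{\alpha\cos\theta_j}{\nu(\tau_j)}=(1+j)U-\frac{j\,\kappa(x(\tau_j))}{\cos\theta_j}.
\]
Hence $\nu(\tau_j)\sim\alpha/((1+j)\beta)$. As $\tau\to\infty$, Gaussian tail expansions give $\nu(\tau)\sim\Phi'(\tau)/\tau^2$ and $x(\tau)^2\sim2\nu(\tau)/\tau$. Therefore
\[
\tau_j\sim\sqrt{2\log\beta},\qquad\sin^2\theta_j\sim\frac{2}{(1+j)\beta\sqrt{2\log\beta}} .
\]
Finally, $\beta^4/U^2=\beta^2+O(1)$, and $\Phi(-s)\sim\Phi'(s)/s$ as $s\to\infty$. It follows that
\[
\log\frac{\mathcal E_j}{\Phi(-\beta)}=\frac12\beta^2\sin^2\theta_j+O(1)\sim\frac{\beta}{(1+j)\sqrt{2\log\beta}} .\qedhere
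\]
\end{proof}

\end{document}
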